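# Worst and Best Dictionaries for Approximate Weak Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

Gribonval and Nielsen gave a sufficient condition for norm convergence of the approximate weak greedy algorithm with weakness parameters $t_m$ and relative errors $\varepsilon_m\in[-1,1-\delta]$. For the same range of errors we replace it by a weaker explicit condition, and we prove that this condition is necessary already for one fixed dictionary, independent of the parameters. The dictionary can be a Riesz basis with bounds arbitrarily close to 1, a union of two orthonormal bases, or a unit norm tight frame with any prescribed bound $A>1$. In particular, their conjecture that $\sum t_m^2(1-\varepsilon_m^2)=\infty$ suffices for tight frames is false, even when all $\varepsilon_m$ vanish.

We also determine all dictionaries of a real separable Hilbert space for which this last condition is sufficient when the errors range over the whole interval $[-1,1]$. They are the orthogonal unions of norming sets and of subsets of the normalized root system of type $B$.

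*Key Words:* weak greedy algorithm, convergence criterion, tight frame, Riesz basis, triangular truncation, reflection group

## 1. INTRODUCTION

Let $\mathcal H$ be a real, separable, infinite dimensional Hilbert space. A *dictionary* is a set $\mathcal D\subset\mathcal H$ of unit vectors, called atoms, with dense span. We write
$$\|f\|_{\mathcal D}=\sup_{g\in\mathcal D}|\langle f,g\rangle| .$$
The greedy algorithm, or Matching Pursuit [MZ93], repeatedly removes from a vector its component along the best correlated atom. Jones [Jo87] proved that it converges in norm. Temlyakov [Tem00] relaxed the choice of the atom by a sequence of weakness parameters, and Gribonval and Nielsen [GN01] also allowed errors in the coefficients.

**Approximate Weak Greedy Algorithm (AWGA).** Fix $\{t_m\}\subset[0,1]$ and $\{\varepsilon_m\}\subset[-1,1]$, and put $\lambda_m=1+\varepsilon_m$. Start from $f_0=f$. For $m\ge1$:

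1. Select $g_m\in\mathcal D$ such that $a_m=\langle f_{m-1},g_m\rangle$ satisfies $|a_m|\ge t_m\|f_{m-1}\|_{\mathcal D}$.
2. Set $f_m=f_{m-1}-\lambda_ma_mg_m$.
3. Set $G_m=f-f_m$.

We call AWGA($\mathcal D$) *convergent* if $f_m\to0$ for every $f$ and every admissible sequence of atoms, and *divergent* otherwise. Since $\|f_m\|^2=\|f_{m-1}\|^2-(1-\varepsilon_m^2)a_m^2$, we always have
$$\sum_{m}(1-\varepsilon_m^2)a_m^2\le\|f\|^2. \tag{1}$$

The main theorem of [GN01] gives convergence for every dictionary when
$$\{\varepsilon_m\}\subset[-1,1-\delta]\quad\text{for some }0<\delta<2 \tag{2}$$
and
$$\sum_m\frac{t_m(1-\varepsilon_m^2)}{m}=\infty. \tag{3}$$
For dictionaries that split into finite dimensional orthogonal blocks, the same paper shows that the much weaker condition
$$\sum_m t_m^2(1-\varepsilon_m^2)=\infty \tag{4}$$
is enough, without (2). It ends by asking for which dictionaries (4) is sufficient, and conjectures that tight frames are among them.

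For $\varepsilon_m\equiv0$, convergence for *all* dictionaries is now understood. Livshits and Temlyakov [LT01] proved that
$$\sum_{k\ge0}\Big(2^{-k}\sum_{2^k\le m<2^{k+1}}t_m^2\Big)^{1/2}=\infty \tag{5}$$
is sufficient. Temlyakov [Tem02] found an implicit criterion, and Novikov [Nov26] recently deduced from it that (5) is also necessary. Galatenko and Livshits [GL05] gave sufficient conditions in the presence of relative and absolute errors, and showed that they cannot be essentially weakened; see also [VVS22]. The counter-examples behind the criterion of [Tem02, Nov26], like those of [GN01], use a dictionary built for the given parameters. They leave open whether frames obey a better convergence theorem.

In Section 2 we find the exact condition under (2), and we show that a single frame, as close to an orthonormal basis as we please, already requires it. The sufficiency is an adaptation of [LT01]. The main contribution is the necessity for a fixed Riesz basis or tight frame, which to our knowledge is new even for $\varepsilon_m\equiv0$. In Section 3 we answer the question about (4) for errors in $[-1,1]$.

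## 2. THE EXACT CONDITION AND THE WORST DICTIONARIES

Suppose that $\varepsilon_m<1$ for all $m$. We measure time by the weights $w_m=(1+\varepsilon_m)/(1-\varepsilon_m)$, and put
$$W_m=1+\sum_{j<m}w_j,\qquad I_k=\{m:2^k\le W_m<2^{k+1}\},$$
$$\tau_k=\Big(2^{-k}\sum_{m\in I_k}t_m^2(1-\varepsilon_m^2)\Big)^{1/2},\qquad k\ge0 .$$
Since $1-\varepsilon_m^2\le\min(1,4w_m)$, we have $\sum_{m\in I_k}(1-\varepsilon_m^2)\le5\cdot2^k$. Thus each $\tau_k$ is finite. If $\varepsilon_m\equiv0$, then $\sum\tau_k$ is the series in (5).

A *tight frame with bound $A$* is a dictionary with $\sum_{g}\langle f,g\rangle^2=A\|f\|^2$ for all $f$. A *Riesz basis with bounds $1\pm\gamma$* is a dictionary whose Gram matrix lies between $(1-\gamma)I$ and $(1+\gamma)I$.

**THEOREM 2.1.** *Let $0<\gamma<1$ and $A>1$. There exist in $\mathcal H$*

- *a Riesz basis $\mathcal B$ with bounds $1\pm\gamma$,*
- *a union $\mathcal U$ of two disjoint orthonormal bases,*
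- *a tight frame $\mathcal T$ with bound $A$,*

*such that for every $\{t_m\}\subset[0,1]$ and every $\{\varepsilon_m\}$ satisfying (2) the following are equivalent:*

*(i) $\sum_k\tau_k=\infty$;*

*(ii) AWGA($\mathcal D$) is convergent for every dictionary $\mathcal D$;*

*(iii) AWGA($\mathcal D$) is convergent for at least one $\mathcal D\in\{\mathcal B,\mathcal U,\mathcal T\}$.*

*The implication (i) $\Rightarrow$ (ii) holds for all $\{\varepsilon_m\}\subset[-1,1)$, without (2).*

*Remark 2.1.* Under (2) we have $W_m\le2m/\delta$, so $m\ge\delta2^{k-1}$ on $I_k$. The Cauchy–Schwarz inequality then gives
$$\sum_{m\in I_k}\frac{t_m(1-\varepsilon_m^2)}m\le\frac{2\sqrt5}{\delta}\,\tau_k .$$
Hence (3) implies (i). The converse fails: for $t_m=1$ and $\varepsilon_m=-1+m^{-1/2}$ the series (3) converges, while $\tau_k$ does not tend to zero.

*Remark 2.2.* For $\varepsilon_m=0$ and $t_m=\log^{-2}(m+2)$, condition (4) holds and $\tau_k=O(k^{-2})$. So the tight frame conjecture of [GN01] fails for every frame bound $A>1$. The value $A=1$ has to be excluded, since the frame is then an orthonormal basis and (4) is sufficient.

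The implication (ii) $\Rightarrow$ (iii) is trivial. We prove the other two in turn.

### 2.1. Sufficiency of the Condition

We combine the dyadic grouping of [LT01] with the lower bound for $\|f_m\|_{\mathcal D}$ used in [DT96].

*Proof of (i) $\Rightarrow$ (ii).* Suppose that $\|f_m\|\ge\rho>0$ for all $m$. Choose a finite combination $h$ of atoms with $\|f-h\|\le\rho/2$, and let $L$ be the sum of the moduli of its coefficients. Pairing $f_{m-1}=(f-h)+(h-G_{m-1})$ with $f_{m-1}$ gives
$$\frac{\rho^2}2\le\frac{\|f_{m-1}\|^2}2\le\|f_{m-1}\|_{\mathcal D}\Big(L+\sum_{j<m}\lambda_j|a_j|\Big). \tag{6}$$

Put $\alpha_j=(1-\varepsilon_j^2)a_j^2$, so that $\lambda_j|a_j|=(w_j\alpha_j)^{1/2}$. The sum of $w_j$ over all $j$ with $j+1\in I_l$ is at most $2^{l+1}$. Hence, for $m\in I_k$, the bracket in (6) is at most $2^{k/2}s_k$, where
$$s_k=2^{-k/2}L+\sum_{l\le k}2^{(l-k+1)/2}\Big(\sum_{j+1\in I_l}\alpha_j\Big)^{1/2}.$$
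By (1) and Young's convolution inequality, $\{s_k\}\in\ell^2$.

The selection rule and (6) give $|a_m|\ge t_m\rho^2/(2^{k/2+1}s_k)$ for $m\in I_k$. Therefore
$$\tau_k\le2\rho^{-2}s_k\Big(\sum_{m\in I_k}\alpha_m\Big)^{1/2}.$$
The right side is summable, which contradicts (i). ■

### 2.2. Counter-examples in a Fixed Frame

We now assume (2). Thus
$$w_m\le\lambda_m/\delta,\qquad \lambda_m\le(1-\varepsilon_m^2)/\delta. \tag{7}$$

As in the Equalizer of [LT01], the residual will be spread over more and more coordinates at a small cost in norm. Chains of almost lossless rotations also underlie the divergent products of three projections in [KP17]. Here the rotations must be produced by almost orthonormal atoms, and they must obey the selection rule.

The first lemma deals with the selection rule. It shows that it is enough to find a path which moves along one atom at a time and is almost orthogonal to that atom.

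**LEMMA 2.1.** *Let $\mathcal D_0$ be a Riesz basis of unit vectors in $\mathcal H_0$, let $\mathcal E$ be an orthonormal basis of an infinite dimensional space $\mathcal H_1$, and let $\mathcal B=\mathcal D_0\cup\mathcal E\subset\mathcal H_0\oplus\mathcal H_1$. Suppose that $\{y_m\}_{m\ge0}\subset\mathcal H_0$ is bounded, that $\|y_0\|=1$, and that*
$$y_m=y_{m-1}+\lambda_md_mh_m,\qquad h_m\in\mathcal D_0,\quad d_m\in\mathbb R .$$
*Suppose also that $\|y_m\|_{\mathcal B}\le\eta_m$ for a nonincreasing sequence $\{\eta_m\}_{m\ge1}$, and that*
$$\eta_1^2+\sum_m\lambda_m\big(d_m^2+\langle y_m,h_m\rangle^2+t_m^2\eta_m^2\big)\le10^{-4}\delta^2. \tag{8}$$
*Then AWGA($\mathcal B$) is divergent.*

*Proof.* Put $K=8/\delta$ and $b_m=Kt_m\eta_m$. By (8), $b_m\le0.08$ and $\sum\lambda_mb_m^2\le0.0064$. For $\nu=\frac12,\frac14,\dots$ choose disjoint sets $\mathcal E_\nu\subset\mathcal E$ of cardinality
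$$n_\nu=1+\Big\lfloor2\sum_{m:\,b_m>\nu/4}\lambda_m\Big\rfloor .$$
The vector $x=\sum_\nu\nu\sum_{e\in\mathcal E_\nu}e$ satisfies
$$\|x\|^2\le\frac13+2\sum_m\lambda_m\sum_{\nu<4b_m}\nu^2\le\frac13+43\sum_m\lambda_mb_m^2<1 .$$

Start from $f_0=y_0+x$, and at step $m$ apply the first of the following rules that is applicable.

(a) If $t_m>1/4$ or $\|f_{m-1}\|_{\mathcal B}>K\eta_m$, choose $g_m$ with $|a_m|=\|f_{m-1}\|_{\mathcal B}$. It exists because the inner products with the atoms are square summable.

(b) If $|\langle f_{m-1},h_m\rangle|\ge b_m$, choose $g_m=h_m$.

(c) Otherwise $b_m>0$. Take $\nu$ with $\nu/4<b_m\le\nu/2$, and choose $g_m\in\mathcal E_\nu$ with $|a_m|\ge\nu/2$.

In cases (b) and (c) we have $|a_m|\ge b_m\ge t_m\|f_{m-1}\|_{\mathcal B}$, so all the choices are admissible.

We check that the atom required in (c) exists. The coefficient of $e\in\mathcal E_\nu$ in $f_{m-1}$ is $\nu\prod(1-\lambda_j)$, where the product is over the steps $j<m$ with $g_j=e$. If its modulus is below $\nu/2$, then the sum of these $\lambda_j$ exceeds $1/2$.

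Every such step has $b_j>\nu/4$. This is clear if rule (c) was used. If rule (a) was used, then
$$\|f_{j-1}\|_{\mathcal B}=|a_j|\le\nu<4b_m\le K\eta_m\le K\eta_j .$$
This forces $t_j>1/4$, and so $b_j\ge K\eta_m/4\ge b_m>\nu/4$. If no atom of $\mathcal E_\nu$ were available, we would therefore have $n_\nu/2<\sum_{b_j>\nu/4}\lambda_j$, contrary to the definition of $n_\nu$.

In all three cases,
$$|\langle f_{m-1},h_m\rangle|\le|a_m|,\qquad|\langle g_m,y_m\rangle|\le4t_m\eta_m+\frac{|a_m|}K+|\langle y_m,h_m\rangle| .$$
Moreover,
$$\langle f_m,y_m\rangle-\langle f_{m-1},y_{m-1}\rangle=\lambda_md_m\langle f_{m-1},h_m\rangle-\lambda_ma_m\langle g_m,y_m\rangle .$$
By (1) and (7), $\sum\lambda_ma_m^2\le2/\delta$. So, by (8) and the Cauchy–Schwarz inequality, the moduli of these increments add up to at most
$$\frac2{\delta K}+\Big(\frac2\delta\Big)^{1/2}\big(18\cdot10^{-4}\delta^2\big)^{1/2}<\frac12 .$$
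Since $\langle f_0,y_0\rangle=1$, we get $\langle f_m,y_m\rangle\ge1/2$ for all $m$. As $\{y_m\}$ is bounded, $f_m\not\to0$. ■

We next construct $\mathcal D_0$. It rests on a classical fact: the discrete Hilbert transform is bounded, while its triangular truncation grows logarithmically. Oswald [Osw94] used this logarithm to slow down the Gauss–Seidel iteration. We use two copies of the transform, one nested inside the other. Decreasing $\gamma$ if necessary, we assume that $1+\gamma<A$.

**The operators $T_q$.** Fix an integer $M\ge4$, to be chosen shortly. For $q=1,2,4,\dots$ put
$$\omega=e^{\mathrm i\pi/(2q)},\quad\mu=\frac{\omega-1}2,\quad\Lambda=\frac12\cot\frac\pi{4q},\quad R=2^{Mq},\quad n=R^2 .$$
Then
$$|\mu|\le1/q,\qquad\Lambda\le q,\qquad1+2\mathrm i\Lambda\mu=-\mu. \tag{9}$$

Let $S$ be the real $n\times n$ matrix with
$$S_{jl}=\frac{\Lambda}{s\,(1+\frac12+\dots+\frac1R)}\quad\text{if }j-l\equiv s\pmod n,\quad0<|s|\le R,$$
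and with all other entries zero. It is a skew-symmetric circulant. Its row sums vanish, its absolute row sums equal $2\Lambda$, and
$$\sum_{l<j}S_{jl}=\Lambda=-\sum_{l>j}S_{jl}\qquad\text{for }R<j\le n-R. \tag{10}$$
The sums $\sum_{s\le R}\sin(s\xi)/s$ are bounded uniformly in $R$ and $\xi$, and $1+\dots+1/R\ge Mq\log2$. Diagonalizing $S$ by the discrete Fourier transform, we find that $\|S\|$ is at most an absolute constant times $1/M$. We choose $M$ so that $\|S\|\le\gamma/12$ for all $q$.

Divide $[0,1)$ into $n$ equal intervals $J_j$, and each $J_j$ into $n$ equal intervals $J_{jl}$. For $z\in L^2[0,1)$ let $z_j$ and $z_{jl}$ be the averages of $z$ over these intervals. Let $T_qz$ be the function whose value on $J_{jl}$ is
$$\sum_{j'}S_{jj'}z_{j'}+\sum_{l'}S_{ll'}z_{jl'} . \tag{11}$$
The operator $T_q$ is real and skew-adjoint on $L^2[0,1)$, and
$$\|T_q\|\le\gamma/6,\qquad T_q1=0,\qquad\|T_qz\|_\infty\le4q\|z\|_\infty. \tag{12}$$
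Since $S$ has zero diagonal, the value (11) does not depend on the restriction of $z$ to $J_{jl}$.

**The basis $\mathcal B$.** Let $X_k\subset L^2[0,1)$ consist of the real functions that are constant on dyadic intervals of length $2^{-k}$. Let $V$ be the set of pairs of integers $v=(k,p)$ with $p\ge0$ and $k\ge4M2^p$. Form the orthogonal sum
$$\mathcal H_0=\bigoplus_{(k,p)\in V}X_k ,$$
and denote its usual inner product by $(\cdot,\cdot)$. We call the summands *layers*.

Draw an *arrow* from $v=(k,p)$ to $v'=(k+1,p')$ whenever both lie in $V$ and $|p-p'|\le1$. Define an operator $E$ on $\mathcal H_0$ by letting each arrow contribute
$$-T_qu_{v'}\ \text{ to }(Eu)_v,\qquad T_qu_v\ \text{ to }(Eu)_{v'},\qquad\text{where }q=2^p .$$
This makes sense because the intervals $J_{jl}$ have length $2^{-4Mq}\ge2^{-k}$. The operator $E$ is self-adjoint. Each layer meets at most six arrows, so $\|E\|\le\gamma$ by (12).

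From now on $\mathcal H_0$ carries the inner product
$$\langle u,u'\rangle=((I+E)u,u').$$
Let $\mathcal D_0$ consist of the functions $2^{k/2}\chi_J$, where $J$ is a dyadic interval of length $2^{-k}$, placed in the layers $(k,p)$. They form an orthonormal basis for $(\cdot,\cdot)$, and $E$ only couples layers whose indices $k$ differ by one. So $\mathcal D_0$ is a Riesz basis of unit vectors with bounds $1\pm\gamma$. The same is true of $\mathcal B=\mathcal D_0\cup\mathcal E$, formed as in Lemma 2.1, and we identify $\mathcal H$ with $\mathcal H_0\oplus\mathcal H_1$.

Splitting the layers by the parity of $k$ shows that
$$\begin{gathered}\mathcal B\text{ is a union of two disjoint infinite orthonormal systems,}\\ \text{and each atom is orthogonal to all but finitely many others.}\end{gathered} \tag{13}$$

Let $\mathbf 1_v$ be the constant function 1 in the layer $v=(k,p)$. Since $E\mathbf 1_v=0$, it is a unit vector, it is orthogonal to all other layers, and $\|\mathbf 1_v\|_{\mathcal B}=2^{-k/2}$.

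**LEMMA 2.2.** *There is an absolute constant $c_1$ with the following property. For every arrow from $v=(k,p)$ to $v'$ there is a polygonal path from $\mathbf 1_v$ to $\mathbf 1_{v'}$ made of $6\cdot2^{k+2p}$ segments, possibly degenerate, each parallel to a specified atom $h\in\mathcal D_0$, such that:*

1. *every point $u$ of the path satisfies $\|u\|\le c_1$ and $\|u\|_{\mathcal B}\le c_12^{-k/2}$;*
2. *if $\sigma$ denotes, for each segment, the larger of its length and the maximum of $|\langle u,h\rangle|$ on it, then $\sum\sigma^2\le c_14^{-p}$.*

*Proof.* Put $q=2^p$. The path lies in the two layers $v$ and $v'$, and we describe its points by the complex function $z=u_v+\mathrm iu_{v'}$. For such points,
$$((I+E)u)_v+\mathrm i\,((I+E)u)_{v'}=z+\mathrm iT_qz. \tag{14}$$

Put $\zeta_{r,s}=\omega^r(1+\mu-\mu\omega^s)$. Since $\omega^{2q}=-1$,
$$\zeta_{r,0}=\omega^r,\qquad\zeta_{r,2q}=\omega^{r+1},\qquad\zeta_{r,s+1}-\zeta_{r,s}=-2\mu^2\omega^{r+s}.$$
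Start from $z=1$, and run through all quadruples $(r,j,s,l)$ with
$$0\le r<q,\qquad1\le j\le n,\qquad0\le s<2q,\qquad1\le l\le n$$
in lexicographic order. The *move* $(r,j,s,l)$ changes the value of $z$ on $J_{jl}$ from $\zeta_{r,s}$ to $\zeta_{r,s+1}$. After the last move $z=\omega^q=\mathrm i$, which represents $\mathbf 1_{v'}$.

We carry out each move one atom at a time, using the $3\cdot2^k/n^2$ atoms of the two layers that are supported in $J_{jl}$. This gives $6q^22^k$ segments in all, each of length at most $2q^{-2}2^{-k/2}$.

During the moves with first index $r$, the functions $u_v$ and $u_{v'}$ differ by at most $2/q$ from the real and imaginary parts of $\omega^r$. In particular $\|u\|$ is bounded by an absolute constant. An arrow that meets $v$ or $v'$ carries an operator $T_{q'}$ with $q'\le4q$. By (12),
$$\|T_{q'}u_v\|_\infty\le32,\qquad\|T_{q'}u_{v'}\|_\infty\le32 .$$
So all components of $(I+E)u$ are bounded pointwise by an absolute constant, and they vanish in the layers with first index below $k-1$. This proves the first assertion. It also gives $\sigma\le c\,2^{-k/2}$ for every segment, with $c$ absolute.

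Call a move *regular* if $R<j,l\le n-R$. Just before the move $(r,j,s,l)$ we have
$$z_{j'}=\begin{cases}\omega^{r+1},&j'<j,\\ \omega^r,&j'>j,\end{cases}\qquad z_{jl'}=\begin{cases}\zeta_{r,s+1},&l'<l,\\ \zeta_{r,s},&l'\ge l.\end{cases}$$
If the move is regular, (10) and (11) show that $T_qz=2\Lambda\mu\omega^r-2\Lambda\mu^2\omega^{r+s}$ on $J_{jl}$. By (9), on this interval
$$z+\mathrm iT_qz=\omega^r(1+\mu+2\mathrm i\Lambda\mu)-\mu\omega^{r+s}(1+2\mathrm i\Lambda\mu)=\mu^2\omega^{r+s}.$$
During the move, $z$ changes on $J_{jl}$ by at most $2q^{-2}$, and $T_qz$ does not change there. By (14), every segment of a regular move therefore has $\sigma\le3q^{-2}2^{-k/2}$.

The proportion of irregular moves is at most $4R/n=4/R\le4q^{-4}$. Hence
$$\sum\sigma^2\le6q^22^k\big(9q^{-4}2^{-k}+4q^{-4}c^22^{-k}\big)=(54+24c^2)\,q^{-2}. \qquad ■$$

It remains to choose a chain of arrows that matches the parameters.

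**LEMMA 2.3.** *If (2) holds and $\sum\tau_k<\infty$, then AWGA($\mathcal B$) is divergent.*

*Proof.* If $\sum\lambda_m<\infty$, apply Lemma 2.1 with $y_m=\mathbf 1_{(k,0)}$, $d_m=0$, $\eta_m=2^{-k/2}$, and $h_m$ any atom from another layer. Condition (8) holds when $k$ is large. So assume $\sum\lambda_m=\infty$.

*Choice of the arrows.* Put
$$\beta_l=\sup_{j\ge0}2^{-|l-j|/4}\big(\tau_j+(j+1)^{-3/2}\big).$$
This sequence is summable, $\beta_l\ge(l+1)^{-3/2}$, and $2^{-1/4}\le\beta_{l+1}/\beta_l\le2^{1/4}$.

Let $\phi(k,p)=4^p\beta_{k+2p}$. Increasing $p$ by one multiplies $\phi$ by a factor in $[2^{3/2},2^{5/2}]$. Increasing $k$ by one multiplies it by a factor in $[2^{-1/4},2^{1/4}]$. Let $p_k$ be the least $p\ge0$ with $\phi(k,p)\ge1$, and put $l_k=k+2p_k$. Then
$$|p_k-p_j|\le1\qquad\text{whenever }|k-j|\le6 .$$
Consequently $l_{k+1}\ge l_k-1$ and $l_{k+6}\ge l_k+4$. It follows, with an absolute constant $c$, that
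$$\sum_k\beta_{l_k}<\infty,\qquad\sum_{j\le k}2^{l_j}\le c\,2^{l_k}. \tag{15}$$

For large $k$ we have $\beta_k<1$, so $p_k\ge1$, and minimality gives
$$1\le4^{p_k}\beta_{l_k}\le6. \tag{16}$$
Since $p_k=O(k)$, this yields $4^{p_k}\le6(l_k+1)^{3/2}=O(k^{3/2})$, that is, $2^{p_k}=O(k^{3/4})$. Hence $v_k=(k,p_k)$ belongs to $V$ for all large $k$, and there is an arrow from $v_k$ to $v_{k+1}$.

*Parametrization of the path.* Fix a large $k_0$, and concatenate the paths of Lemma 2.2 for the arrows $v_k\to v_{k+1}$, $k\ge k_0$. Split the steps $m=1,2,\dots$ into consecutive finite packets, each with $1\le\sum\lambda_m<3$. Assign the packets, in order, to the segments.

Suppose a segment has displacement $\xi h$, and the $\lambda_m$ in its packet have sum $L$. For $m$ in this packet put $h_m=h$ and $d_m=\xi/L$. Starting from $y_0=\mathbf 1_{v_{k_0}}$, the points $y_m=y_{m-1}+\lambda_md_mh_m$ then run along the path. The packet contributes at most $4\sigma^2$ to $\sum\lambda_m(d_m^2+\langle y_m,h_m\rangle^2)$.

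Let $N_k$ be the set of steps assigned to the arrow $v_k\to v_{k+1}$, and put $\eta_m=c_12^{-k/2}$ for $m\in N_k$. By Lemma 2.2 and (16),
$$\sum_{m\in N_k}\lambda_m\big(d_m^2+\langle y_m,h_m\rangle^2\big)\le4c_14^{-p_k}\le4c_1\beta_{l_k}. \tag{17}$$

*Verification of (8).* The arrow $v_j\to v_{j+1}$ uses $6\cdot2^{l_j}$ packets. By (7) and (15), there is an integer $\kappa$, depending only on $\delta$, such that $W_m<2^{l_k+\kappa}$ for all $m\in N_k$. Using (7) again, together with $\tau_l\le2^{|l-l_k|/4}\beta_{l_k}$, we get
$$\sum_{m\in N_k}\lambda_mt_m^2\le\frac1\delta\sum_{l<l_k+\kappa}2^l\tau_l^2\le c_\delta\,2^{l_k}\beta_{l_k}^2 ,$$
where $c_\delta$ depends only on $\delta$. Hence, by (16),
$$\sum_{m\in N_k}\lambda_mt_m^2\eta_m^2\le c_1^2c_\delta\,4^{p_k}\beta_{l_k}^2\le6c_1^2c_\delta\,\beta_{l_k}. \tag{18}$$

By (17) and (18), the left side of (8) is at most a constant, independent of $k_0$, times $2^{-k_0}+\sum_{k\ge k_0}\beta_{l_k}$. By (15) this tends to zero as $k_0\to\infty$. So Lemma 2.1 applies. ■

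Finally we enlarge $\mathcal B$ to a tight frame without affecting the algorithm. Let $\operatorname{aco}\mathcal B$ denote the absolutely convex hull of $\mathcal B$. We use Kadison's theorem [Kad02], proved for real scalars in [BJ14]: *if $\{c_j\}\subset[0,1]$ and $\sum\min(c_j,1-c_j)=\infty$, then $\{c_j\}$ is the diagonal of an orthogonal projection on $\ell^2$.*

**LEMMA 2.4.** *The basis $\mathcal B$ is contained in a union of two disjoint orthonormal bases of a separable space containing $\mathcal H$. It is also contained in a tight frame with bound $A$ of such a space. In both cases the orthogonal projection of every atom onto $\mathcal H$ can be made to lie in $\operatorname{aco}\mathcal B$.*

*Proof.* *Two orthonormal bases.* Let $\mathcal O$ be one of the two systems in (13), and let $P$ be the orthogonal projection onto its closed span. The vectors $g-Pg$, $g\in\mathcal B\setminus\mathcal O$, are finite combinations of atoms, and their span is dense in $\mathcal O^\perp$. Gram–Schmidt orthogonalization gives an orthonormal basis $\{x_i\}$ of $\mathcal O^\perp$ contained in $\operatorname{span}\mathcal B$.

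Choose integers $n_i\ge2$ with $n_i^{-1/2}x_i\in\operatorname{aco}\mathcal B$, and write $\ell^2=\bigoplus Y_i$ with $\dim Y_i=n_i-1$. In $\mathbb Rx_i\oplus Y_i$ choose an orthonormal basis all of whose members have inner product $n_i^{-1/2}$ with $x_i$. Together with $\mathcal O$, these vectors form an orthonormal basis of $\mathcal H\oplus\ell^2$.

Do this for both systems, with even $n_i$ for one and odd $n_i$ for the other. The two resulting bases are disjoint.

*A tight frame.* Define $Q$ by
$$\langle Qf,f\rangle=A\|f\|^2-\sum_{g\in\mathcal B}\langle f,g\rangle^2 .$$
This self-adjoint operator is positive and invertible because $A>1+\gamma$. Orthonormalize $\mathcal B$ for the inner product $\langle Q^{-1}\cdot,\cdot\rangle$. We obtain $x_i\in\operatorname{span}\mathcal B$ such that $\{Q^{-1/2}x_i\}$ is an orthonormal basis of $\mathcal H$. Thus $\sum_i\langle f,x_i\rangle^2=\langle Qf,f\rangle$.

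Fix an integer $s$ with $A'=A(s-1)/s>1$. Replace each $x_i$ by finitely many distinct positive multiples of it, all lying in $\frac12\operatorname{aco}\mathcal B$, the squares of the multipliers adding up to $1/s$. The resulting distinct vectors $x_j'$ satisfy
$$s\sum_j\langle f,x_j'\rangle^2=\langle Qf,f\rangle .$$

The numbers $(1-\|x_j'\|^2)/A'$ stay away from 0 and 1, so they form the diagonal of an orthogonal projection on $\ell^2$. Let $Y$ be its range. Projecting the standard basis and multiplying by $\sqrt{A'}$ gives vectors $\psi_j\in Y$ with
$$\|\psi_j\|^2=1-\|x_j'\|^2,\qquad\sum_j\langle y,\psi_j\rangle^2=A'\|y\|^2\quad(y\in Y).$$

Let $\xi_1,\dots,\xi_s\in\mathbb R^{s-1}$ be the unit vertices of a regular simplex centered at 0. They have sum zero and form a tight frame with bound $s/(s-1)$. Add to $\mathcal B$ the distinct unit vectors
$$x_j'\oplus(\psi_j\otimes\xi_r)\in\mathcal H\oplus(Y\otimes\mathbb R^{s-1}),\qquad j\ge1,\quad1\le r\le s .$$
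The squares of their inner products with $f\oplus y$ add up to $\langle Qf,f\rangle+A\|y\|^2$, because the cross terms cancel on summing over $r$. So the enlarged set is a tight frame with bound $A$. ■

*Proof of Theorem 2.1, (iii) $\Rightarrow$ (i).* Let $\mathcal U$ and $\mathcal T$ be the dictionaries of Lemma 2.4. For $f\in\mathcal H$ we have $\|f\|_{\mathcal U}=\|f\|_{\mathcal T}=\|f\|_{\mathcal B}$. So every run of AWGA($\mathcal B$) is also a run for $\mathcal U$ and for $\mathcal T$. If (i) fails, Lemma 2.3 shows that all three algorithms are divergent.

The three dictionaries were constructed without reference to $\{t_m\}$, $\{\varepsilon_m\}$ or $\delta$. Their ambient spaces are isometric to $\mathcal H$, so they can all be placed in $\mathcal H$. ■

## 3. THE DICTIONARIES FOR WHICH CONDITION (4) SUFFICES

Theorem 2.1 shows that frame bounds cannot explain why (4) is sufficient for some dictionaries. In this section we identify the structure that does. The errors now range over all of $[-1,1]$, as in Theorem 3.1 of [GN01].

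Join two atoms when they are not orthogonal, and call the connected components $\mathcal D_j$ of this graph the *components* of $\mathcal D$. Their closed spans $\mathcal H_j$ are mutually orthogonal, and $\mathcal H=\bigoplus\mathcal H_j$. We single out two kinds of component.

- $\mathcal D_j$ is *norming* if $\|f\|_{\mathcal D_j}\ge c\|f\|$ for all $f\in\mathcal H_j$, with some $c>0$. This is automatic when $\dim\mathcal H_j<\infty$. The role of this property in greedy approximation is studied in [BK20].
- $\mathcal D_j$ is *of root type* if some linear isometry from $\mathcal H_j$ into $\ell^2$ maps it into the normalized root system of type $B$,
$$\mathcal R=\{\pm e_i\}\cup\{(\pm e_i\pm e_l)/\sqrt2:i\ne l\}.$$

**THEOREM 3.1.** *For a dictionary $\mathcal D$ the following are equivalent:*

*(i) AWGA($\mathcal D$) is convergent for all $\{t_m\}\subset[0,1]$ and $\{\varepsilon_m\}\subset[-1,1]$ that satisfy (4);*

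*(ii) every component of $\mathcal D$ is norming or of root type.*

Write $\rho_g=I-2\langle\cdot,g\rangle g$ for the reflection along $g$. For a finite connected set $F$ of atoms, let $\Gamma_F$ be the group generated by the reflections $\rho_g$, $g\in F$, acting on $\operatorname{span}F$. A subspace invariant under $\rho_g$ either contains $g$ or is orthogonal to it. Hence $\Gamma_F$ is irreducible.

We need two known results on irreducible subgroups of $O(n)$ generated by reflections.

- *If such a group is infinite, it is dense in $O(n)$* (Eaton and Perlman [EP77]).
- *If it is finite and $n\ge9$, it has type $A_n$, $B_n$ or $D_n$* [Hum90, Chapter 2]. In each of these cases the unit normals of its mirrors can be mapped into $\mathcal R$ by a linear isometry.

**LEMMA 3.1.** *Let $\mathcal D_j$ be a component with $\dim\mathcal H_j=\infty$ that is not of root type. Let $x,y\in\operatorname{span}\mathcal D_j$ have the same norm. Then finite products of reflections $\rho_g$, $g\in\mathcal D_j$, carry $x$ arbitrarily close to $y$.*

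*Proof.* Suppose first that every $\Gamma_F$ with $F\subset\mathcal D_j$ is finite. Each finite subset of $\mathcal D_j$ lies in a finite connected $F$ of rank at least 9. So it can be mapped into $\mathcal R$ with its inner products preserved. In particular $\mathcal D_j$ is uniformly separated, hence countable, say $\mathcal D_j=\{g^1,g^2,\dots\}$.

For each $N$ take such a map on $\{g^1,\dots,g^N\}$, and renumber the coordinates in order of first appearance. The image of $g^r$ then involves only $e_1,\dots,e_{2r}$, so it has finitely many possible values. A diagonal argument gives a map of all of $\mathcal D_j$ into $\mathcal R$ that preserves inner products. It extends to a linear isometry of $\mathcal H_j$, contrary to the assumption.

So some $\Gamma_F$ is infinite. Enlarge $F$ to a finite connected set $F'\subset\mathcal D_j$ whose span contains $x$ and $y$. Then $\Gamma_{F'}$ is infinite too, and therefore dense in the orthogonal group of $\operatorname{span}F'$. ■

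*Proof of Theorem 3.1.* (i) $\Rightarrow$ (ii). Suppose that $\mathcal D_j$ is neither norming nor of root type. Then $\dim\mathcal H_j=\infty$, and $\operatorname{span}\mathcal D_j$ contains unit vectors $y$ with $\|y\|_{\mathcal D}$ arbitrarily small.

We define the parameters and a run together, starting from an atom of $\mathcal D_j$. A step with $t_m=0$ and $\varepsilon_m=1$ can apply any reflection $\rho_g$. In round $r=1,2,\dots$, use Lemma 3.1 and finitely many such steps to reach a residual in $\operatorname{span}\mathcal D_j$ of unchanged norm with $\|\cdot\|_{\mathcal D}\le2^{-r}$. Then make one step with $t_m=1/2$, $\varepsilon_m=0$ and an atom from $\mathcal D_j$.

Each round adds $1/4$ to the series (4), and lowers the squared norm by at most $4^{-r}$. So (4) holds, while $\|f_m\|^2\ge2/3$ for all $m$.

(ii) $\Rightarrow$ (i). By (1) and (4), $\liminf\|f_m\|_{\mathcal D}=0$. Fix $j$, and let $x_m$ be the projection of $f_m$ onto $\mathcal H_j$. Then $\|x_m\|$ is nonincreasing and $\liminf\|x_m\|_{\mathcal D_j}=0$. By dominated convergence it suffices to prove that $x_m\to0$. This is immediate if $\mathcal D_j$ is norming.

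Otherwise we may assume that $\mathcal D_j\subset\mathcal R$, and that the set $\Omega$ of coordinates used by its atoms is infinite. Join $i,l\in\Omega$ when some atom has support $\{i,l\}$. This graph is connected, since atoms that are not orthogonal share a coordinate. Along an edge,
$$\big||x(i)|-|x(l)|\big|\le\sqrt2\,\|x\|_{\mathcal D_j}\qquad(x\in\ell^2(\Omega)).$$
Within distance $r$ of any vertex there are at least $r+1$ vertices, and at one of them $|x(l)|\le\|x\|/\sqrt{r+1}$. Hence, for every $r$,
$$\|x\|_\infty\le\sqrt2\,r\,\|x\|_{\mathcal D_j}+\frac{\|x\|}{\sqrt{r+1}} .$$
It follows that $\liminf\|x_m\|_\infty=0$.

Each step either leaves $x_{m-1}$ unchanged or applies to it the operator
$$(1-\lambda_m/2)I+(\lambda_m/2)\rho_{g_m}.$$
For $g\in\mathcal R$ the reflection $\rho_g$ is a signed permutation of the coordinates. So $x_m=U_mx_0$, where $U_m$ is a linear contraction of both $\ell^1(\Omega)$ and $\ell^2(\Omega)$.

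Write $x_0=x'+x''$, with $x'$ finitely supported and $\|x''\|\le\epsilon$. Then
$$\|x_m\|^2=\langle x_m,U_mx'\rangle+\langle x_m,U_mx''\rangle\le\|x_m\|_\infty\|x'\|_1+\epsilon\|x_0\| .$$
Thus $\lim\|x_m\|^2\le\epsilon\|x_0\|$ for every $\epsilon>0$. ■

Theorem 3.1 of [GN01] is the special case in which all components are finite dimensional. For frames we obtain the following replacement for the conjecture.

**COROLLARY 3.1.** *Suppose that $\sum_{g\in\mathcal D}\langle f,g\rangle^2\le B\|f\|^2$ for all $f$. Then (4) is sufficient for convergence, for all errors in $[-1,1]$, if and only if every infinite component of $\mathcal D$ is of root type.*

*Proof.* Summing the hypothesis over an orthonormal basis of $\mathcal H_j$ gives $\#\mathcal D_j\le B\dim\mathcal H_j$. So an infinite component spans an infinite dimensional space. If it were norming, the map $f\mapsto\{\langle f,g\rangle\}_{g\in\mathcal D_j}$ would embed that space isomorphically into $c_0$. This is impossible, since $c_0$ contains no isomorphic copy of $\ell^2$. ■

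**EXAMPLE 3.1.** The vectors $(e_i\pm e_{i+1})/\sqrt2$, $i\in\mathbb Z$, form a tight frame of $\ell^2(\mathbb Z)$ with bound 2. It has a single component, so it does not split into finite dimensional orthogonal blocks. It is of root type, so (4) is sufficient.

**EXAMPLE 3.2.** Let $\mathcal D$ be the union of the Haar basis and the real trigonometric basis of $L^2[0,1)$. The function $\sqrt2\sin2\pi x$ is not a step function, so its component is infinite. Its inner product with the Haar mother wavelet is $2\sqrt2/\pi$, a value that does not occur in $\mathcal R$. Hence (4) is not sufficient for $\mathcal D$, and the proof above gives divergence with $\varepsilon_m\in\{0,1\}$. By contrast, (4) is sufficient for the union of the Haar and Walsh bases [GN01, Example 3.2].

## 4. CONCLUSION

For errors bounded away from 1, the divergence of $\sum\tau_k$ is the exact condition for the AWGA to converge in every dictionary. It remains the exact condition on tight frames of any bound $A>1$, on unions of two orthonormal bases, and on Riesz bases arbitrarily close to orthonormal. In each of these classes one dictionary detects every failure of the condition (Theorem 2.1). At the other extreme, with errors in $[-1,1]$, condition (4) is sufficient precisely when all components are norming or of root type (Theorem 3.1).

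Two questions are not settled here. The necessity in Theorem 2.1 is proved under (2), and we have not determined the exact condition when $\limsup\varepsilon_m=1$. The necessity in Theorem 3.1 uses steps with $\varepsilon_m=1$, so more dictionaries may qualify if one asks that (4) be sufficient only under (2). Theorem 2.1 shows that this class, too, does not contain all tight frames or all Riesz bases.
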